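# Worst-View and Spectral-Norm k-Means: Sublogarithmic Approximation and Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view clustering methods usually fuse the views first and generate labels afterwards. Liu et al. (2021) argued that the discrete labels should take part in the fusion. We determine what this can achieve when one partition with exactly $k$ clusters must serve all $m$ views, so that the objective is the largest kernel $k$-means cost. Fixing kernel weights and then clustering can lose a factor $m-1$, whatever the weights. We give a randomized algorithm that alternates between tentative clusters and a convex program and has approximation ratio $O(\log m/\log\log\log m)$. It also approximates $k$-means in the squared spectral norm within $O(\log k/\log\log k)$, where the best ratio known to us was $O(k)$. It runs in polynomial time under the usual convention that eigendecompositions and semidefinite programs are computed exactly. Both ratios are optimal up to constant factors unless NP has randomized quasi-polynomial-time algorithms.

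## 1. Introduction

Multi-view clustering seeks one partition of samples that are described in several ways. Multiple kernel methods combine the views into a single kernel. Late fusion methods combine base partition matrices into a consensus matrix (Wang et al., 2019). In both families, the labels are typically produced last, by $k$-means.

Liu et al. (2021) questioned this order. Their one pass late fusion method optimizes the labels together with the fusion variables, and they suggested carrying the idea over to multiple kernel clustering. They established local convergence and reported better accuracy. Two questions remain. Can a method that works with the labels provably outperform one that weights the views first? If so, how close to the optimum can an efficient method come?

We answer both questions for the requirement that no view be sacrificed: the largest cost among the views should be small. This differs from the alignment objective of Liu et al., which favors the views that agree with the consensus. By rescaling the views, our objective can express any prescribed trade-off among them. If every one-dimensional projection of the data counts as a view, it becomes clustering in the spectral norm (Kumar & Kannan, 2010; Sinop, 2016).

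The contributions are as follows.

- We give a randomized polynomial-time algorithm, using exact semidefinite programming and eigendecompositions, that returns exactly $k$ clusters. Its ratio is $O(\log m/\log\log\log m)$ for arbitrary positive semidefinite kernels and $O(\log k/\log\log k)$ for the squared spectral norm. No separation, balance or eigengap is assumed.
- We prove matching lower bounds for both problems, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$.
- We show that kernel weighting followed by exact kernel $k$-means has worst-case ratio at least $m-1$.

## 2. Related Work

This section defines the two objectives and credits the techniques we build on.

### 2.1. Multiple Kernel k-means and Late Fusion

Let $Y\in\{0,1\}^{n\times k}$ be the label matrix of a partition into $k\le n$ nonempty clusters. Put $\bar Y=Y(Y^\top Y)^{-1/2}$ and $\Pi_Y=\bar Y\bar Y^\top$. Given kernels $K_1,\dots,K_m\succeq0$, *worst-view $k$-means* is

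$$\min_Y\ \max_{p\le m}\ \mathrm{cost}_p(Y),\qquad \mathrm{cost}_p(Y)=\operatorname{Tr}\big(K_p(I-\Pi_Y)\big).\tag{1}$$

Bang et al. (2018) apply a min-max principle to kernel weights, with $\bar Y$ relaxed to an orthonormal matrix. Late fusion of orthonormal base partitions $H_p$ corresponds to $K_p=H_pH_p^\top$. Any constant-factor $k$-means algorithm applied to $\sum_pK_p$ gives ratio $O(m)$ for Eq. (1). We know of no better published ratio.

### 2.2. Clustering in the Spectral Norm

For $X\in\mathbb R^{n\times d}$, *spectral-norm $k$-means* is

$$\min_Y\ \|X-\Pi_YX\|^2,\tag{2}$$

where $\|\cdot\|$ is the operator norm. This quantity underlies the recovery conditions of Kumar & Kannan (2010). Sinop (2016) records $O(k)$, due to Awasthi & Sheffet (2012), as the best known ratio. When $X$ has $k$ orthonormal columns, he obtains cost $O(\sqrt{\mathrm{OPT}})$.

### 2.3. Rounding and Hardness Techniques

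The closest algorithmic result concerns socially fair clustering. For $m$ groups of points, Makarychev & Vakilian (2021) obtain ratio $O(\log m/\log\log m)$, matching the hardness of Bhattacharya et al. (2014). Their groups share one metric, so every point simply joins its nearest center. Different views disagree about which center is nearest, and the assignment itself becomes hard.

We borrow their idea of strengthening a relaxation so that closing one center has bounded cost. Our relaxation starts from the doubly stochastic formulation of Peng & Wei (2007). Generating constraints from the current solution goes back to Carr et al. (2000). We also use the barrier method of Batson et al. (2012), with the extensions of de Carli Silva et al. (2016) and Cohen et al. (2016), and Tropp's (2009) algorithmic form of Kashin–Tzafriri column selection. The lower bounds use partition systems in the style of Feige (1998).

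## 3. Worst-View Clustering with Discrete Labels

We first unify the two objectives, then describe the algorithm and discuss its convergence and complexity.

### 3.1. The Proposed Formulation

Let the samples be matrices $x_1,\dots,x_n\in\mathbb R^{d\times d'}$, and write $\Delta(u)=uu^\top$. With $\mu_O$ the centroid of cluster $O$, consider

$$\min_Y\|S(Y)\|,\qquad S(Y)=\sum_O\sum_{i\in O}\Delta(x_i-\mu_O)=\frac12\sum_{i,j}(\Pi_Y)_{ij}\,\Delta(x_i-x_j).\tag{3}$$

Eq. (2) is the case $d'=1$. For Eq. (1), take $d=m$ and put the $p$-th feature vector of sample $i$ in row $p$ of $x_i$, using disjoint columns for different views. Then $S(Y)=\operatorname{diag}(\mathrm{cost}_p(Y))$.

In the positive semidefinite order, centroids are the best centers and splitting a cluster decreases $S$. It therefore suffices to find at most $k$ clusters with arbitrary centers.

If $r$ is the largest distance $\|x_i-x_j\|$ inside an optimal cluster, then $r^2/2\le\mathrm{OPT}\le nr^2$. The case $\mathrm{OPT}=0$ is trivial. Otherwise, by trying $O(n^2\log n)$ scales, we may assume $1/2\le\mathrm{OPT}\le1$. Let $\Pi^*$ be the matrix of an optimal partition.

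### 3.2. Alternate Optimization

Write $Z(A,B)=\sum_{i\in A,j\in B}Z_{ij}$. Let $Z_i$ be row $i$ of $Z$, and let $\operatorname{tv}$ be half the $\ell_1$ distance. Fix $\delta=10^{-6}$ and $\eta=10\delta$.

**Updating the anchors.** Given a stochastic matrix $Z^\circ$, call a set

$$A=\{j:\operatorname{tv}(Z^\circ_i,Z^\circ_j)\le1/4\}$$

a *candidate* if $Z^\circ(A,A^c)\le\eta|A|$. Choose a maximal disjoint family $\mathcal A$ of candidates. Its members, the *anchors*, serve as tentative clusters. Let $U$ be their union, and put $S_A=\sum_{i\in A}\Delta(x_i-\mu_A)$.

**Updating the soft partition.** Let $\mathcal K(\mathcal A)$ consist of the symmetric nonnegative matrices $Z$ with unit row sums that satisfy the following constraints for some $y_j,t_A,\varphi^A_j\in[0,1]$, where $A\in\mathcal A$ and $\varphi^A_j$ is defined for $j\notin A$:

$$\sum_{i,j}Z_{ij}\Delta(x_i-x_j)\preceq2I,\qquad Z_{ij}=0\ \text{ if }\|x_i-x_j\|^2>2,\tag{4}$$

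$$\sum_j\min(Z_{ij},y_j)\ge1-2Z(i,U)\ \ \forall i,\qquad \sum_jy_j+\sum_A(1-t_A)\le k,\tag{5}$$

$$\varphi^A_j\le\min\{Z(A,j),t_A\},\qquad \sum_j\varphi^A_j\ge t_A|A|/2,\tag{6}$$

$$\sum_j\varphi^A_j\,\Delta(x_j-\mu_A)\preceq t_A(4I+2S_A).\tag{7}$$

One can read $t_A$ as the probability that $A$ has no cluster of its own, and $\varphi^A$ as where it then goes. Eq. (7) bounds the cost *conditional* on this event. The set $\mathcal K(\mathcal A)$ is compact and convex, and the update is the Frobenius projection of $Z^\circ$ onto it.

**Algorithm 1.** Worst-view clustering.

1. Initialize $Z=I$.
2. Set $Z^\circ=Z$ and compute its anchors $\mathcal A$. Let $Z$ be the projection of $Z^\circ$ onto $\mathcal K(\mathcal A)$. Repeat until $\max_i\operatorname{tv}(Z_i,Z_i^\circ)\le\delta$.
3. Build a soft clustering from the anchors and $O(\sum_jy_j)$ further parts (Appendix A.3).
4. Reduce the number of further parts by merging (Appendix A.4).
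5. Draw labels, and eliminate anchors at random according to the $t_A$ (Appendix A.5).

### 3.3. Discussion

**Convergence.** The set $\mathcal K(\mathcal A)$ changes between iterations, but it always contains the optimum.

**Lemma 1.** *For every disjoint family $\mathcal A$, we have $\Pi^*\in\mathcal K(\mathcal A)$. Step 2 stops after $O(n^2)$ iterations.*

*Proof.* Eq. (4) follows from $\mathrm{OPT}\le1$. Say that $A$ *claims* an optimal cluster $O$ if $|A\cap O|>|O|/2$. Each cluster is claimed at most once. Set $y_j=1/|O|$ on each unclaimed cluster $O$, and $y_j=0$ elsewhere. Set $t_A=1$ if $A$ claims nothing, and $t_A=0$ otherwise. A point in a claimed cluster has $\Pi^*(i,U)>1/2$, so Eq. (5) holds.

Put $\varphi^A_j=t_A\Pi^*(A,j)$. If $t_A=1$, every $i\in A$ has $\Pi^*(i,A^c)\ge1/2$, which gives Eq. (6). Eq. (7) follows from $\Delta(x_j-\mu_A)\preceq2\Delta(x_j-x_i)+2\Delta(x_i-\mu_A)$.

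Projection onto a convex set containing $\Pi^*$ decreases $\|Z-\Pi^*\|_F^2$ by at least $\|Z-Z^\circ\|_F^2$. This exceeds $4\delta^2/n$ in every iteration but the last, and the initial value is at most $n$. ∎

**Computational Complexity.** The algorithm uses polynomially many arithmetic operations, eigendecompositions and semidefinite programs of polynomial size. We treat these as exact polynomial-time primitives. A scale is abandoned if Step 2 becomes infeasible or exceeds its iteration bound. The constants in the analysis are very large, and we make no claim of practical efficiency.

**Extension.** Suppose some partition meets given positive budgets $b_1,\dots,b_m$. Applied to the kernels $K_p/b_p$, the algorithm meets all budgets at once, up to its approximation ratio.

## 4. The Theoretical Results

In approximation ratios, every logarithm is read as at least 1.

**Theorem 1.** *With the primitives of Section 3.3, a randomized polynomial-time algorithm returns, with probability at least $1-2^{-n}$, exactly $k$ clusters that approximate Eq. (3) within $O(\log d/\log\log\log d)$. If $d'=1$, the ratio is $O(\log d/\log\log d)$. Consequently:*

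*(a) worst-view $k$-means is approximable within $O(\log m/\log\log\log m)$;*

*(b) spectral-norm $k$-means is approximable within $O(\log k/\log\log k)$.*

**Corollary 1 (late fusion).** *For orthonormal base partitions $H_1,\dots,H_m\in\mathbb R^{n\times k}$, the same algorithm approximates*

$$\min_Y\max_p\ \min_{W_p^\top W_p=I}\|\bar Y-H_pW_p\|_F^2$$

*within $O(\log m/\log\log\log m)$.*

*Proof.* In terms of the principal angles between $\bar Y$ and $H_p$, the inner minimum is $2\sum_a(1-\cos\theta_a)$. The cost for $K_p=H_pH_p^\top$ is $\sum_a\sin^2\theta_a$. These differ by at most a factor 2. ∎

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog} n})$. There is $c>0$ such that no randomized polynomial-time algorithm achieves either of the following:*

*(a) ratio $c\log m/\log\log\log m$ for Eq. (1) for all large $m$, even with kernels of rank one;*

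*(b) ratio $c\log k/\log\log k$ for Eq. (2) for all large $k$.*

The proofs are in Appendices A and B. Theorem 2 is not claimed for the special inputs of Corollary 1.

The triple logarithm comes from two nested decisions: which tentative clusters disappear, and where each of their points goes. In the spectral norm a single point contributes a rank-one matrix, and column selection makes the second decision at constant cost. With general views, both decisions are hard.

## 5. Comparison with Weighting the Views First

Our comparison is theoretical, and we report no experiments. Table 1 summarizes the ratios.

*Table 1. Approximation with exactly $k$ clusters. The lower bounds use the assumption of Theorem 2.*

| Objective | Earlier ratio | This paper |
|---|---|---|
| Worst view, Eq. (1) | $O(m)$ | $\Theta(\log m/\log\log\log m)$ |
| Spectral norm, Eq. (2) | $O(k)$ | $\Theta(\log k/\log\log k)$ |

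Better kernel weights cannot close the gap in the first row.

**Proposition 1.** *For each $m\ge2$ there is an instance with the following property. For all weights $\beta_p\ge0$ summing to one, every optimal kernel $k$-means partition for $\sum_p\beta_pK_p$ has worst-view cost at least $(m-1)\,\mathrm{OPT}$.*

*Proof.* Take the coordinates of $\mathbb R^m$ as views. Place $m+1$ pairs of points, with different pairs far apart in every coordinate. Let $k=2m+1$, so that exactly two points share a cluster. Pair 0 has difference $\sqrt2\,(1,\dots,1)$, and pair $p\ge1$ has difference $\sqrt{2(m-1)}\,e_p$.

Merging pair 0 costs 1 in every view. Some pair $p\ge1$ has weighted cost $(m-1)\beta_p<1$. Every weighted optimum therefore merges such a pair, and pays $m-1$ in one view. ∎

## 6. Conclusion

For the worst-view objective, letting tentative clusters shape the relaxation improves the ratio of kernel weighting from linear to sublogarithmic. The same method applies to spectral-norm $k$-means. Under the assumption of Theorem 2, both ratios have the best possible order. It remains open to attain them with small constants, or in the time linear in $n$ that makes late fusion attractive.

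## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

Awasthi, P. and Sheffet, O. Improved spectral-norm bounds for clustering. In *APPROX*, 2012.

Bang, S., Yu, Y., and Wu, W. Robust multiple kernel k-means clustering using min-max optimization. Preprint, 2018.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012. arXiv:0808.0163.

Bhattacharya, S., Chalermsook, P., Mehlhorn, K., and Neumann, A. New approximability results for the robust k-median problem. In *SWAT*, 2014.

Carr, R. D., Fleischer, L., Leung, V. J., and Phillips, C. A. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

Cohen, M. B., Nelson, J., and Woodruff, D. P. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

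de Carli Silva, M. K., Harvey, N. J. A., and Sato, C. M. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Kumar, A. and Kannan, R. Clustering with spectral norm and the k-means algorithm. In *FOCS*, 2010.

Liu, X., Liu, L., Liao, Q., Wang, S., Zhang, Y., Tu, W., Tang, C., Liu, J., and Zhu, E. One pass late fusion multi-view clustering. In *ICML*, 2021.

Makarychev, Y. and Vakilian, A. Approximation algorithms for socially fair clustering. In *COLT*, 2021.

Peng, J. and Wei, Y. Approximating k-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

Sinop, A. K. How to round subspaces: a new spectral clustering algorithm. In *SODA*, 2016. arXiv:1503.00827.

Tropp, J. A. Column subset selection, matrix factorization, and eigenvalue optimization. In *SODA*, 2009.

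Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Wang, S., Liu, X., Zhu, E., Tang, C., Liu, J., Hu, J., Xia, J., and Yin, J. Multi-view clustering via late fusion alignment maximization. In *IJCAI*, 2019.

## Appendix A. Proof of Theorem 1

Throughout, $C$ denotes an absolute constant that may change between occurrences. We repeatedly use $\Delta(u_1+\dots+u_s)\preceq s\sum_a\Delta(u_a)$.

### A.1. Tools

**Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $d\times d$ matrices of norm at most $b$, whose sum has mean of norm at most $\mu$. For $\theta\ge e\mu$, the sum has norm at least $\theta$ with probability at most $d(e\mu/\theta)^{\theta/b}$.

Put $\ell_2=\log d/\log\log d$ and $\ell_3=\log d/\log\log\log d$. If $b=O(1)$, then with probability at least $0.99$ the sum has norm

$$O(\ell_2)\ \text{ when }\mu=O(1),\qquad O(\ell_3)\ \text{ when }\mu=O(\ell_2).\tag{8}$$

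**Pietsch factorization** (see Tropp, 2009). For every real matrix $V$ there is a diagonal $D\succeq V^\top V$ with $\operatorname{Tr}D\le\frac\pi2\|V\|_{\infty\to2}^2$. Minimizing $\operatorname{Tr}D$ is a semidefinite program.

**Lower barrier** (Batson et al., 2012, Lemma 3.4 and the proof of Lemma 3.5). Suppose $\sum_ja_ja_j^\top=I$, $M\succ lI$ and $\operatorname{Tr}(M-lI)^{-1}\le1$. There are efficiently computable $L_j$ with $\sum_jL_j\ge1$ such that, whenever $L_j>0$, both conditions on $(M,l)$ also hold for $(M+a_ja_j^\top/L_j,\ l+1/2)$.

**Upper barrier** (cf. de Carli Silva et al., 2016). Suppose $A_j\succeq0$, $\sum_jA_j=I$, $N\prec uI$ and $\operatorname{Tr}(uI-N)^{-1}\le1/2$. Put $G=((u+2)I-N)^{-1}$ and

$$U_j=\frac{\operatorname{Tr}(G^2A_j)}{2\operatorname{Tr}G^2}+\operatorname{Tr}(GA_j),\qquad\text{so that }\sum_jU_j\le1.$$

If $w>0$ and $wU_j\le1$, both conditions on $(N,u)$ also hold for $(N+wA_j,\ u+2)$.

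Indeed, the shift lowers the trace by at least $2\operatorname{Tr}G^2$. Adding $wA_j$ raises it by at most that amount, because $(G^{-1}-A)^{-1}\preceq G+GAG/(1-\operatorname{Tr}GA)$ whenever $A\succeq0$ and $\operatorname{Tr}GA<1$.

### A.2. Coarsening a Fractional Assignment

For a nonnegative matrix $p$ with unit row sums, define

$$V_p(f)=\sum_j\min_c\sum_ip_{ij}(f_i-c)^2.$$

This is a positive semidefinite quadratic form with $V_p(f)\le\|f\|^2$.

**Lemma 2.** *Let $\kappa=\sum_j\max_ip_{ij}$. One can compute a nonnegative matrix $\sigma$ with unit row sums and at most $18\kappa$ columns such that, for all $f$:*

1. *$V_\sigma(f)\le CV_p(f)$;*
2. *$(f_i-f_{i'})^2\le CV_p(f)$ whenever $i,i'$ lie in the support of one column of $\sigma$.*

*Proof.* Note that $\kappa\ge1$. Discard zero columns, and put $g_j=p_{\cdot j}/(\sum_ip_{ij})^{1/2}$ and $Q=\sum_jg_jg_j^\top$. Then $Q$ is stochastic and positive semidefinite, $\operatorname{Tr}Q\le\kappa$, and $V_p(f)=f^\top(I-Q)f$.

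At most $2\kappa$ orthonormal eigenvectors $v$ of $I-Q$ have eigenvalue $\lambda\in(0,1/2]$. Let $\xi_i$ list the numbers $v(i)/\sqrt\lambda$. Let $\bar\xi_j$ be the mean of the $\xi_i$ with weights $p_{ij}$, and put $A_j=\sum_ip_{ij}\Delta(\xi_i-\bar\xi_j)$. Then

$$\sum_jA_j=I,\qquad \sum_{i,i'}Q_{ii'}\Delta(\xi_i-\xi_{i'})=2I.$$

*Selecting columns.* Run both barriers for $s=\lceil16\kappa\rceil$ steps. The lower barrier acts on the range of $Q$, with $a_j=Q^{-1/2}g_j$, starting at $(\kappa Q^{-1},0)$. The upper barrier starts at $(0,4\kappa)$. If the $\xi_i$ have no coordinates, take $U_j=0$.

At each step some $j$ has $L_j>0$ and $L_j\ge U_j$. Add it with weight $1/L_j$. Multiplying the accumulated weights by $2/s$ gives $w_j\ge0$, at most $s$ of them nonzero, with

$$\sum_jw_jA_j\preceq5I,\qquad \sum_jw_jg_jg_j^\top\succeq Q-I/8.\tag{9}$$

Let $c_i=\sum_jw_jp_{ij}$ and $R=\{i:c_i<1/8\}$. Each $i\notin R$ chooses column $J_i=j$ with probability $w_jp_{ij}/c_i$. Thus $\sum_{i\notin R}\mathbb E\Delta(\xi_i-\bar\xi_{J_i})\preceq40I$.

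*Routing the other points.* By Cauchy–Schwarz, $(g_j^\top f)^2\le\sum_ip_{ij}f_i^2$. Hence Eq. (9) gives $f^\top Qf\le\|f\|^2/4$ for $f$ supported on $R$. Every nonempty $R'\subseteq R$ therefore has a point with $Q(i,R')\le1/4$. Order $R$ by removing such points successively, and place the points outside $R$ first. Each $i\in R$ then has weight at most $1/4$ on itself and later points.

Start a walker at every point of $R$. From $i$ it steps to an earlier point $i'$ with probability proportional to $Q_{ii'}$, hence at most $\frac43Q_{ii'}$. On leaving $R$, it draws its column from the law of the exit point.

By induction, the expected number of walkers at any point of $R$ after exactly $a$ steps is at most $3^{-a}$. So each exit point receives at most 2 walkers in expectation. Since $\Delta(\sum_{a\ge0}u_a)\preceq2\sum_a2^a\Delta(u_a)$, the expected sum of $\Delta$ over the walkers' displacements is at most

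$$2\sum_{a\ge0}(2/3)^a\cdot\tfrac43\cdot2I=16I.$$

Altogether, $\sum_i\mathbb E\Delta(\xi_i-\bar\xi_{J_i})\preceq(40+32+160)I=232I$.

*Bounding distances.* This sum has trace at most $464\kappa$. So at most $\kappa$ points have $\mathbb E\|\xi_i-\bar\xi_{J_i}\|^2>464$, and we give each its own column. Condition the choice of every other point on $\|\xi_i-\bar\xi_{J_i}\|^2\le928$, which at most doubles its probabilities. This defines $\sigma$, with at most $s+\kappa\le18\kappa$ columns.

Write $f=f_0+f_1+f_2$ according to the eigenvalue ranges $\{0\}$, $(0,1/2]$ and $(1/2,1]$ of $I-Q$. Each column of $\sigma$ lies within a connected component of $Q$, so $f_0$ affects neither claim. We have $f_1(i)=\langle u,\xi_i\rangle$ with $\|u\|^2\le V_p(f)$, so the bounds above control $f_1$. Finally, $\|f_2\|^2\le2V_p(f)$ controls $f_2$. ∎

### A.3. The Initial Soft Clustering

Fix the final $Z^\circ,\mathcal A,Z,y,t,\varphi$ of Step 2, and put $k'=\sum_jy_j$. By the stopping rule and Eq. (6), every anchor satisfies

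$$\operatorname{tv}(Z_i,Z_j)\le2/3\ \ (i,j\in A),\qquad Z(A,A^c)\le2\eta|A|,\qquad t_A\le4\eta.\tag{10}$$

A *soft clustering* consists of parts $P$ with centers $c_P$ and memberships $h_P(i)\ge0$, where $\sum_Ph_P(i)=1$. The *mass* of $P$ is $|h_P|=\sum_ih_P(i)$, and parts of mass zero are discarded. The *cost* is $E=\sum_iE_i$, where $E_i=\sum_Ph_P(i)\Delta(x_i-c_P)$. The *radius* is the largest $\|x_i-c_P\|$ with $h_P(i)>0$.

*Points in anchors.* Each anchor $A$ starts a part with center $\mu_A$, and its points belong entirely to that part. Put $F_i=\sum_lZ_{il}\Delta(x_i-x_l)$. For $i,j\in A$ we have $\sum_l\min(Z_{il},Z_{jl})\ge1/3$. Averaging over these common neighbors gives $\Delta(x_i-x_j)\preceq6(F_i+F_j)$. Hence

$$\sum_AS_A\preceq6\sum_iF_i\preceq12I.\tag{11}$$

*Near points.* If $i\notin U$ and $Z(i,U)\ge1/4$, set $h_A(i)=Z(i,A)/Z(i,U)$. By Eqs. (4) and (11), these points add cost at most $8(2+12)I$ and keep the radius bounded. They add mass at most $8\eta|A|$ to the part of $A$.

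*Far points.* For the remaining $i$, normalize $\min(Z_{ij},y_j)$ to a probability vector $p_{i\cdot}$. Eq. (5) gives $p_{ij}\le2\min(Z_{ij},y_j)$. Hence $\kappa\le2k'$ and $V_p(f)\le2\sum_{i,j}Z_{ij}(f_i-f_j)^2$.

Lemma 2 yields at most $36k'$ parts, which we call *free* and center at their weighted means. For a unit vector $u$, apply its conclusions to each coordinate of $u^\top x_i$ and sum over the coordinates. By Eq. (4), the free parts have cost at most $CI$ and radius at most $C$.

### A.4. Merging Free Parts

Call a part *leaky* if $h_P^\top Z(\mathbf1-h_P)>\delta^2|h_P|$. The next lemma says that the relaxation pays for noticeably more than one cluster on every free part that is not leaky.

**Lemma 3.** *Let $h\in[0,1]^n$ be nonzero and vanish on $U$. If $h^\top Z(\mathbf1-h)\le\delta^2|h|$, then $\sum_jy_jh_j>9/8$.*

*Proof.* Suppose not, and let $T=\{i:(Zh)_i\ge1-\delta\}$. Markov's inequality gives $\sum_{j\notin T}h_j\le\delta|h|$. Hence $|h|\le2|T|$ and

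$$Z(T,T^c)\le\sum_{i\in T}\sum_jZ_{ij}(1-h_j)+\sum_{j\notin T}h_j\le3\delta|T|.$$

Every $i\in T$ has $Z(i,U)\le\delta$. With $a_{ij}=\min(Z_{ij},y_j)$, Eq. (5) then gives $\sum_jh_ja_{ij}\ge1-3\delta$. Since $\min(a_{ij},a_{i'j})\ge a_{ij}+a_{i'j}-y_j$, all $i,i'\in T$ satisfy $\operatorname{tv}(Z_i,Z_{i'})\le1/8+6\delta$.

Pick $i\in T$ with $Z(i,T)\ge1-3\delta$, and let $A'=\{j:\operatorname{tv}(Z_i^\circ,Z_j^\circ)\le1/4\}$. Then $T\subseteq A'$, and every $j\in A'$ has $Z(j,T)\ge1/2$. By symmetry of $Z$, it follows that $|A'\setminus T|\le6\delta|T|$. Therefore

$$Z^\circ(A',A'^c)\le Z(T,T^c)+|A'\setminus T|+\delta|A'|\le\eta|A'|.$$

So $A'$ is a candidate, and by maximality it meets an anchor $A$. Choose $a\in A$ with $Z^\circ(a,A)\ge1-\eta$. As $\operatorname{tv}(Z_i^\circ,Z_a^\circ)\le3/4$, we get $Z(i,A)\ge1/4-\eta-\delta$. This contradicts $Z(i,U)\le\delta$. ∎

We perform the following round while more than $0.95k'$ free parts remain. Anchors are not dissolved here, so free parts always vanish on $U$. By Lemma 3, at most $8k'/9$ free parts are not leaky. Thus at least $1/16$ of the free parts are leaky.

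Put $w_{PP'}=h_P^\top Zh_{P'}$ for $P\ne P'$, and mark each leaky free part with probability $1/4$. Let $\mathcal D$ contain the marked parts that send at least half their weight to unmarked parts. By Markov's inequality, each leaky free part enters $\mathcal D$ with probability at least $1/8$. Pairwise independent marks suffice, so enumeration finds a $\mathcal D$ containing at least $1/128$ of the free parts.

Dissolve each $P\in\mathcal D$ by transferring a fraction $\omega_{PP'}\propto w_{PP'}$ of $h_P$ to each $P'\notin\mathcal D$. The centers stay fixed. We have $|h_P|\,\omega_{PP'}\le2\delta^{-2}w_{PP'}$. Decomposing

$$c_P-c_{P'}=(c_P-x_i)+(x_i-x_j)+(x_j-c_{P'})$$

shows that $\sum_{P\ne P'}w_{PP'}\Delta(c_P-c_{P'})\preceq3(2E+2I)$. So one round has these effects:

- the cost becomes at most $2E+24\delta^{-2}(E+I)$;
- a radius $\rho$ becomes at most $3\rho+\sqrt2$;
- each mass grows by a factor of at most $1+2\delta^{-2}$.

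We started from at most $36k'$ free parts, so there are $O(1)$ rounds. At the end, the number $N$ of parts, the cost, the radius and the anchor masses satisfy

$$N\le|\mathcal A|+0.95k',\qquad E\preceq CI,\qquad \rho\le C,\qquad |h_A|\le C_0|A|,\tag{12}$$

for an absolute constant $C_0$.

Each initial free part has been spread over the final parts according to one probability distribution. Call an anchor *exceptional* if it has probability above $1/8$ in one of these distributions. There are at most $288k'$ exceptional anchors. By Eq. (10), their $t_A$ sum to at most $0.05k'$.

Let $\mathcal G$ consist of the other anchors with $t_A>0$. Eqs. (5) and (12) give

$$\tau:=\sum_{A\in\mathcal G}t_A\ge N-k.\tag{13}$$

For $A\in\mathcal G$, every far point has $h_A(j)\le1/8$, and near points have total membership at most $8\eta|A|$. Eq. (6) therefore gives

$$\sum_{j\notin A}\frac{\varphi^A_j}{t_A}\,(1-h_A(j))\ge\frac7{16}|A|-8\eta|A|\ge\frac{|A|}4.\tag{14}$$

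### A.5. Reaching Exactly k Clusters

Assign each point independently to a part according to its memberships. By Eqs. (8) and (12), the resulting cost has norm $O(\ell_2)$ with probability at least $0.99$. If $N\le k$, we are done. Otherwise $\tau\ge1$.

*Drawing destinations.* Independently of the assignment, each $A\in\mathcal G$ makes $|A|$ independent draws of a part $P\ne A$, with probability proportional to $\sum_j\varphi^A_jh_P(j)$. A draw has displacement $v=\mu_A-c_P$. Eqs. (4), (6) and (12) give $\|v\|\le C$. By Eq. (14),

$$|A|\,\mathbb E\Delta(v)\preceq M_A:=8\sum_j\frac{\varphi^A_j}{t_A}\big(\Delta(x_j-\mu_A)+E_j\big).$$

We have

$$M_A\preceq CI,\qquad \sum_{A\in\mathcal G}t_AM_A\preceq CI.\tag{15}$$

The first bound uses Eqs. (7), (11), (12) and $\varphi^A_j\le t_A$. The second uses Eqs. (4), (11), (12) and $\varphi^A_j\le Z(A,j)$.

*Retaining draws.* If $d'>1$, retain all draws. If $d'=1$, let $V$ have the $r=|A|$ displacements as columns. Choose a constant $b$ with $\|v\|^2\le b$ and $r\,\mathbb Evv^\top\preceq bI$. Symmetrization and contraction, with random signs $\epsilon_a$, give

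$$\mathbb E\|V\|_{\infty\to2}=\mathbb E\sup_{\|u\|\le1}\sum_a|\langle v_a,u\rangle|\le\sqrt{br}+2\,\mathbb E\Big\|\sum_a\epsilon_av_a\Big\|\le3\sqrt{br}.$$

So with probability at least $7/8$, Pietsch factorization yields a diagonal $D\succeq V^\top V$ with $\operatorname{Tr}D\le1000br$. In that case, retain the draws with $D_{aa}\le2000b$. They number at least $r/2$, and their sum of $\Delta(v)$ is at most $2000bI$. Otherwise retain none.

*Eliminating anchors.* Independently mark each $A\in\mathcal G$ with probability $8t_A\le32\eta$. A marked anchor *succeeds* if:

- at most $8C_0|A|$ points are assigned to it;
- it retains at least $|A|/2$ draws;
- at most $|A|/4$ of its draws are marked anchors.

Given that $A$ is marked, each condition fails with probability at most $1/8$. For the first and third, this is Markov's inequality. The number $\nu$ of successes thus satisfies $\mathbb E\nu\ge5\tau$. It is at most the number of marks, so $\mathbb E\nu^2\le64\tau^2+8\tau\le72\tau^2$. The Paley–Zygmund inequality gives $\Pr(\nu\ge\tau)\ge2/9$.

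Spread the points assigned to each successful anchor evenly over its retained draws that are unmarked. Each draw receives at most $\lceil32C_0\rceil$ points. If $\nu\ge\tau$, Eq. (13) shows that at most $k$ parts remain. The final cost is at most twice the cost of the first assignment plus $C\Xi$, where

$$\Xi=\sum_{A\text{ marked}}\ \sum_{v\text{ retained by }A}\Delta(v).$$

If $d'=1$, the contributions of the anchors to $\Xi$ are independent and have bounded norm. Their total mean is bounded by Eq. (15). So $\|\Xi\|=O(\ell_2)$ with probability at least $0.99$.

If $d'>1$, apply Eq. (8) twice. First, $\|\sum_{A\text{ marked}}M_A\|=O(\ell_2)$ with probability at least $0.99$. Conditional on such marks, the draws are independent and bounded, with total mean of norm $O(\ell_2)$. Hence $\|\Xi\|=O(\ell_3)$ with probability at least $0.99$.

A trial therefore succeeds with probability at least $2/9-0.03$. Repeat it $O(n)$ times at each scale, keep the best output with at most $k$ clusters, and split clusters if necessary. This proves the bounds for Eq. (3), and with them part (a).

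For part (b), we may assume $d>k$. Run the algorithm on the matrix $X_k$ of the top $k$ principal coordinates of $X$. Its optimum is at most OPT. Since $\Pi_YX$ has rank at most $k$, we also have $\sigma_{k+1}(X)^2\le\mathrm{OPT}$. Finally,

$$\|(I-\Pi_Y)X\|^2\le\|(I-\Pi_Y)X_k\|^2+\sigma_{k+1}(X)^2.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1. Tests from Label Cover

We use the standard hardness of label cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). Given a 3CNF formula of size $N$ and $\varepsilon\in(0,1/2)$, one can construct in time $N^{O(\log1/\varepsilon)}$ a biregular bipartite graph on $V\cup V'$, alphabets $\Sigma,\Sigma'$, and maps $\pi_{vu}:\Sigma\to\Sigma'$ on its edges. A labeling satisfies an edge $vu$ if $\pi_{vu}$ sends the label of $v$ to that of $u$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most an $\varepsilon$ fraction.

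Set $g=\lceil\log^2N\rceil$, $\varepsilon=1/(64g^3)$, $r=|V|$ and $\Omega=V\times\Sigma$. Then $\log|\Omega|=O(g)$. A *vertex test* is a set $\{v\}\times\Sigma$.

For $1\le q\le g$, define a random *$q$-test* $T\subseteq\Omega$. With probability $1/2$, it is a uniform vertex test. Otherwise, choose a uniform $u\in V'$, independent uniform neighbors $v_1,\dots,v_q$ of $u$, and a uniform map $\chi:\Sigma'\to\{1,\dots,q\}$. Put

$$T=\{(v_i,\sigma):\ i\le q,\ \chi(\pi_{v_iu}(\sigma))=i\}.$$

Intersections with multisets are counted with multiplicity.

**Lemma 4.** *If the formula is satisfiable, some $M^*\subseteq\Omega$ of size $r$ meets every test in at most one element. Otherwise, every multiset $M$ of $r$ elements of $\Omega$, with fewer than $g$ on each vertex, satisfies*

$$\Pr(|M\cap T|\ge q)\ge p_q:=(8q)^{-3q}/(4g).$$

*Proof.* In the first case, take the graph of a satisfying labeling of $V$. All neighbors of $u$ project to one label, so only one index $i$ contributes.

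In the second case, suppose first that at least half of $M$ lies on vertices carrying at least $q$ elements. There are at least $r/(2g)$ such vertices, and vertex tests give the bound.

Otherwise, at least $r/(2q)$ vertices are occupied. Fix one label from $M$ on each. For at least a $1/(4q)$ fraction of the $u$, at least a $1/(4q)$ fraction of the neighbors are occupied. Call $u$ *concentrated* if more than a $1/(8q^2)$ fraction of its neighbors are occupied and project to the same label. By soundness, at most an $8q^2\varepsilon\le1/(8q)$ fraction of the $u$ are concentrated.

So with probability at least $1/(8q)$, the vertex $u$ has enough occupied neighbors and is not concentrated. Then each successive $v_i$ is occupied and projects to a new label with probability at least $1/(8q)$. Finally, $\chi$ sends these $q$ labels to their indices with probability $q^{-q}$. The product $\frac12(8q)^{-q-1}q^{-q}$ is at least $p_q$. ∎

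### B.2. The Clustering Gadget

For each $\omega\in\Omega$, create a *block* in $\mathbb R^m$. It contains some *light points* at the origin, and a set of distinct *sites* with coordinates in $\{0,\pm\gamma\}$. Each site carries $\lceil25mg/\gamma^2\rceil$ points. An extra coordinate places different blocks at distance at least $g$. Set

$$k=\#\text{sites}+|\Omega|-r.$$

A *plan* selects $r$ blocks and assigns each of their light points to a site in its block. Its *load* is $\Lambda=\sum zz^\top$, summed over the assigned sites $z$ with multiplicity.

**Lemma 5.** *Every plan gives a partition with $S(Y)\preceq\Lambda\oplus0$. If every plan has a diagonal entry of $\Lambda$ at least $g$, then every $k$-partition has a diagonal entry of $S(Y)$ at least $g/4$.*

*Proof.* For the first claim, use as centers the sites and the origins of the unselected blocks.

For the second, suppose all diagonal entries of $S(Y)$ are below $g/4$. Then no cluster meets two blocks. By averaging, some point at each site lies within $\gamma/5$ of its centroid. These centroids are distinct for distinct sites. Hence at least $r$ blocks contain no other cluster.

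In those blocks, every light point has its centroid within $\gamma/5$ of a site $z$. It therefore contributes at least $z_p^2/2$ to diagonal entry $p$. This defines a plan whose diagonal entries are all below $g/2$, a contradiction. ∎

### B.3. The Spectral Norm

Take all $r$ vertex tests and $O(r\log|\Omega|/p_g)$ independent $g$-tests, so that the total number $m$ is a power of two. Suppose the formula is unsatisfiable. By Lemma 4 and a union bound, with probability at least $0.99$ every $r$-subset of $\Omega$ meets one of these tests in at least $g$ elements.

Let $D_\omega$ be the diagonal zero-one matrix indicating the tests that contain $\omega$. Let $a_1,\dots,a_m\in\{\pm1\}^m$ be the columns of a Hadamard matrix. Block $\omega$ has $m$ light points and the sites

$$z_{\omega,l}=D_\omega a_l/\sqrt m,$$

with coinciding sites listed once. Thus $\gamma=1/\sqrt m$.

If the formula is satisfiable, select $M^*$ and send light point $l$ to $z_{\omega,l}$. The load is $\sum_{\omega\in M^*}D_\omega\preceq I$, so $\mathrm{OPT}\le1$.

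For any plan, block $\omega$ contributes exactly $D_\omega$ to the diagonal of the load, whichever sites it uses. In the unsatisfiable case, Lemma 5 therefore gives $\mathrm{OPT}\ge g/4$.

The instance has size $2^{O(g\log g)}$, which is quasi-polynomial in $N$. In particular, $\log k/\log\log k=O(g)$. An algorithm as in part (b), with $c$ small enough, would distinguish the two cases. This proves part (b).

### B.4. The Worst View

We now nest two tests. A view consists of an outer test $T$ and an inner test $T_\omega$ for each $\omega\in\Omega$. Block $\omega$ has $r$ light points and a site $z_{\omega,o}$ for each $o\in\Omega$, again with coinciding sites listed once. In a given view, $z_{\omega,o}$ has coordinate 1 if $\omega\in T$ and $o\in T_\omega$, and coordinate 0 otherwise. Thus $\gamma=1$.

A plan is described by an $r$-subset $M\subseteq\Omega$ and multisets $M_\omega$ of size $r$ for $\omega\in M$. Its load in a view is

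$$\sum_{\omega\in M\cap T}|M_\omega\cap T_\omega|.\tag{16}$$

If the formula is satisfiable, take $M=M_\omega=M^*$. Then Eq. (16) is at most 1 in every view, so $\mathrm{OPT}\le1$.

Include the $r^2$ views in which $T$ is the vertex test of some $v$ and all $T_\omega$ are the vertex test of some $v'$. If an $M_\omega$ has at least $g$ elements on one vertex, one of these views has load at least $g$. The same holds if $M$ does, by averaging over $v'$.

Put $b=\lceil\log g\rceil$ and $a=\lceil g/b\rceil$. A random view uses an $a$-test for $T$ and independent $b$-tests for the $T_\omega$. Suppose the formula is unsatisfiable, and fix a plan not covered by the previous paragraph. By Lemma 4, its load is at least $ab\ge g$ with probability at least

$$p=p_a\,p_b^{\,a}=\exp\big(-O(a\log g+ab\log b)\big)=\exp\big(-O(g\log\log g)\big).$$

There are at most $|\Omega|^{r+r^2}$ plans. Include $O(r^2\log|\Omega|/p)$ independent random views. With probability at least $0.99$, every plan then has load at least $g$ in some view.

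Treat each coordinate, including the one separating the blocks, as a linear kernel of rank at most one. Lemma 5 gives $\mathrm{OPT}\ge g/4$ in the unsatisfiable case. The instance has quasi-polynomial size, and $\log m=O(g\log\log g)$. Hence $\log m/\log\log\log m=O(g)$, which proves part (a). ∎
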